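# A MINTY-TYPE THEOREM FOR PSEUDOMONOTONE OPERATORS, AND RESOLVENTS WITHOUT WEAK CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conic quasimonotone operators on a real Hilbert space whose zeros solve the Minty variational inequality. This class contains the conic hull of every pseudomonotone operator. For $T$ in this class, let $T_r$ retain the values of length $r$ (of length at most $r$ at the zeros of $T$). We prove that $I+T_r$ is surjective for one $r>0$, or equivalently for all, if and only if $T$ is maximal in the class and properly quasimonotone. Every pseudomonotone operator with a closed convex domain has a canonical extension of this kind. We deduce that $I+\lambda(A+N_C)$ is surjective for all $\lambda>0$ whenever $A$ is pseudomonotone and demicontinuous and its variational inequality is solvable. The resolvents then converge strongly to the nearest solution as $\lambda\to\infty$. Neither weak continuity nor boundedness of $A$ is required. We also treat equilibrium problems and sums with maximal monotone operators, and give four examples which show the limits of the theory.

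**Key Words and Phrases:** Minty's theorem, pseudomonotone operator, maximality, resolvent, variational inequality, equilibrium problem, Tikhonov regularization.

**2020 Mathematics Subject Classification:** 47H04, 47H05, 47J20, 47J25, 90C33.

## 1. Introduction

Monotone variational inequalities and equilibrium problems are connected with fixed point theory through their resolvents. The connection rests on Minty's theorem, which expresses maximality as a surjectivity property. The purpose of this paper is to prove a theorem of the same kind for operators which are pseudomonotone in the sense of Karamardian [15], and to use it to construct resolvents without any weak continuity.

We first recall the monotone theory. Minty [16] proved in 1962 that a monotone operator $T$ on a Hilbert space $H$ is maximal if and only if

$$R(I+\lambda T)=H \tag{1.1}$$

for some, or equivalently for all, $\lambda>0$. Let $C\subset H$ be closed and convex, with normal cone $N_C$. Rockafellar [18] showed that

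$$T=A+N_C \tag{1.2}$$

is maximal monotone when $A:C\to H$ is monotone and hemicontinuous. For a monotone bifunction $F$, the counterpart of (1.1) is the existence of $z\in C$ with

$$\lambda F(z,w)+\langle z-x,w-z\rangle\ge0,\quad\forall w\in C; \tag{1.3}$$

see Blum and Oettli [4] and Combettes and Hirstoaga [8].

Nadezhkina and Takahashi [17] used the maximality of (1.2) to identify the limit of their hybrid extragradient method. Yao, Liou and Kang [20, Remark 1.1] pointed out that this argument is lost when $A$ is only pseudomonotone. Like Ceng, Teboulle and Yao [7], they assumed instead that $A$ maps weakly convergent sequences to strongly convergent ones, and they kept their bifunction monotone.

The following comments describe what has been available in place of (1.1)–(1.3).

**Remark 1.1.** (1) Hadjisavvas [12] developed a notion of maximality for pseudomonotone operators. Aussel and Eberhard [1] and Bueno and Cotrina [6] studied maximal quasimonotone operators. To our knowledge, none of these notions has been characterized by a range condition.

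(2) Adding the identity can destroy pseudomonotonicity (see Tam, Yao and Yen [19]), so the usual existence theorems do not apply to (1.3). Hung and Muu [13] solved (1.3) for pseudomonotone bifunctions which are weakly upper semicontinuous in the first variable. Iusem and Sosa [14] used an undermonotonicity condition, which makes the regularized problem monotone. Recently, Brito, Lara and Yuan [5] obtained surjectivity theorems for nonmonotone operators by means of Condition (M) and principles of Leray–Schauder type.

(3) Condition (1.1) cannot hold in general. For example, $Az=-(1+z^2)$ is pseudomonotone on $\mathbb R$, but $0\notin R(I+A)$. Pseudomonotonicity depends only on the directions of the values, and a characterization should have the same invariance.

This leads to the following question: is there a range condition which characterizes maximality in the pseudomonotone setting, and does it yield the ordinary resolvents of (1.2) and (1.3)?

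We answer it by prescribing the length of the resolvent step instead of the parameter $\lambda$. Theorem 3.1 shows that the resulting range condition is equivalent to maximality together with proper quasimonotonicity. Here maximality is taken in a class slightly larger than that of pseudomonotone operators. Proper quasimonotonicity is automatic for monotone operators, but it cannot be omitted in our setting.

Theorem 3.7 applies this result to every pseudomonotone operator with a closed convex domain. Theorem 3.8 solves (1.3) for solvable pseudomonotone equilibrium problems in which $F$ is convex and lower semicontinuous in the second variable and norm upper semicontinuous in the first. Theorem 3.10 treats sums with maximal monotone operators, under a growth condition and either a boundedness or a structural assumption.

Three ideas are borrowed. The partition of unity argument in Lemma 3.4 is modeled on Debrunner and Flor [10]. Steps of prescribed length are familiar from trust region methods and the ball-proximal method [11]. The use of a distance function to extend an operator resembles the adjusted sublevel sets of Aussel and Hadjisavvas [2].

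## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $\operatorname{co}$ for the convex hull, and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$.

The convex function $\frac12d(\cdot,C)^2$ has gradient $I-P_C$, where $P_C$ is the metric projection. This gives the following property.

**(P)** Suppose that $z\notin C$ and $\langle z-P_Cz,y-z\rangle>0$, or that $z\in C$ and $y\notin C$. Then $d(y,C)>d(z,C)$. Hence $y\notin C$ and $\langle y-P_Cy,z-y\rangle<0$.

We identify a set-valued operator $T$ with its graph and denote its domain and range by $D(T)$ and $R(T)$. As in [6], put

$$V_T(y)=\{z\in H:\ \langle a,y-z\rangle>0\text{ for some }a\in Tz\}.$$

Thus $V_T(y)=\emptyset$ means that $y$ solves the Minty variational inequality of $T$. The operator $T$ is called

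- *conic* if $tTy\subset Ty$ for all $y\in H$ and $t>0$;
- *pseudomonotone* if $\langle e,z-y\rangle<0$ for all $(y,e)\in T$ and $z\in V_T(y)$;
- *quasimonotone* if $\langle e,z-y\rangle\le0$ for all $(y,e)\in T$ and $z\in V_T(y)$;
- *properly quasimonotone* [9] if $y\notin\operatorname{co}V_T(y)$ for all $y\in H$.

The second definition is the contrapositive of the usual one. Considering the midpoint of $y$ and $z$ shows that a properly quasimonotone operator is quasimonotone.

We call $T$ *almost pseudomonotone* if it is quasimonotone and $V_T(y)=\emptyset$ whenever $0\in Ty$. Such an operator is *maximal* if it has no proper almost pseudomonotone extension. Every pseudomonotone operator is almost pseudomonotone. The larger class is needed because the extension of (1.2) will contain pure normal vectors, for which only the weak inequality holds.

For a mapping $A:C\to H$, let

$$VI(C,A)=\{y\in C:\ \langle Ay,w-y\rangle\ge0,\ \forall w\in C\}.$$

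The mapping $A$ is *bounded* if it is bounded on bounded sets, and *demicontinuous* if $z_n\to z$ implies $Az_n\rightharpoonup Az$. A demicontinuous mapping is locally bounded. We say that $A$ is *of class $(S)_+$* if $z_n\rightharpoonup z$ and $\limsup_n\langle Az_n,z_n-z\rangle\le0$ imply $z_n\to z$.

For a bifunction $F:C\times C\to\mathbb R$, let $EP(F)=\{y\in C: F(y,w)\ge0,\ \forall w\in C\}$. We use the following conditions, in which $x,y,z\in C$ are arbitrary:

(H1) $F(x,x)=0$;

(H2) $F$ is pseudomonotone, that is, $F(x,y)\ge0$ implies $F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

We need two known results. The first is a special case of a theorem of Brezis and Browder.

**Lemma 2.1.** ([21, Theorem 32.A]) *Let $M$ be maximal monotone with $D(M)\subset C$. Let $S:C\to H$ be bounded, demicontinuous and of class $(S)_+$. Suppose that, for some $p\in D(M)$, we have $\langle Sz,z-p\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$ in $C$. Then $R(S+M)=H$.*

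**Lemma 2.2.** ([3]) *Let $F$ satisfy* (H1)–(H4). *Then $EP(F)$ is closed and convex. Every nonempty bounded closed convex set $D\subset C$ contains a point $y$ with $F(y,w)\ge0$ for all $w\in D$.*

The next elementary lemma takes the place of weak continuity.

**Lemma 2.3.** *Let $y_n\rightharpoonup y$ and let $\{s_n\}$ be bounded.*

(a) *If $\langle s_n,y-y_n\rangle\ge\delta>0$ for all $n$, then there are arbitrarily large $m,n$ with*
$$\langle s_n,y_m-y_n\rangle>\delta/2\quad\text{and}\quad\langle s_m,y_n-y_m\rangle>\delta/2.$$

(b) *If all the pairs $(y_n,s_n)$ belong to one quasimonotone operator, then $\liminf_n\langle s_n,y_n-y\rangle\ge0$.*

*Proof.* For (a), we may assume that $s_n\rightharpoonup s$. Fix any large $n$ with $\langle s,y_n-y\rangle>-\delta/2$, and let $m\to\infty$. The first expression tends to $\langle s_n,y-y_n\rangle\ge\delta$. The second is at least $\delta+\langle s_m,y_n-y\rangle$, whose limit exceeds $\delta/2$.

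If (b) failed, then (a), applied to a subsequence, would contradict quasimonotonicity. □

## 3. Main results

For a conic operator $T$ and $r>0$, define

$$T_ry=\begin{cases}\{v\in Ty:\|v\|=r\},&\text{if }0\notin Ty,\\ \{v\in Ty:\|v\|\le r\},&\text{if }0\in Ty.\end{cases}$$

Put $J_r=(I+T_r)^{-1}$ and $J_0=I$.

**Theorem 3.1.** *Let $T$ be a conic, almost pseudomonotone operator on $H$, and let $Z=T^{-1}0$. The following statements are equivalent:*

(a) *$T$ is maximal and properly quasimonotone;*

(b) *$R(I+T_r)=H$ for every $r>0$;*

(c) *$R(I+T_r)=H$ for some $r>0$.*

*If they hold, then $Z$ is closed and convex and each $J_r$ is single-valued. Moreover, for all $x,x'\in H$ and $r\ge0$:*

(i) *$\|x-J_rx\|=\min\{r,d(x,Z)\}$, and $J_rx=P_Zx$ when $r\ge d(x,Z)$;*

(ii) *for every $s\ge0$,*
$$\|J_rx-J_sx'\|^2\le\big(\max\{r,s\}+\|x-x'\|\big)^2-\min\{r,s\}^2;$$

(iii) *if $Z\ne\emptyset$, there exists $s\ge0$ such that*
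$$\|J_rx-J_sx'\|^2\le\langle x-x',J_rx-J_sx'\rangle.$$

Property (iii) is firm nonexpansiveness up to a change of parameter. We prepare the proof with four lemmas. In all of them $T$ is conic and almost pseudomonotone, $Z=T^{-1}0$ and $V=V_T$.

**Lemma 3.2.** *Let $r,s>0$, $y\in J_rx$, $y'\in J_sx'$ and $\delta=\|x-x'\|$. Then*
$$\|y-y'\|^2\le(\max\{r,s\}+\delta)^2-\min\{r,s\}^2.$$
*In particular, $J_r$ is single-valued and continuous on its domain.*

*Proof.* Suppose first that $y,y'\in Z$. Then $V(y)=V(y')=\emptyset$, so
$$\langle x-y,y'-y\rangle\le0\quad\text{and}\quad\langle x'-y',y-y'\rangle\le0.$$
Adding these inequalities gives $\|y-y'\|\le\delta$, which suffices.

In the remaining cases we may assume, by symmetry, that
$$\|x-y\|=r\quad\text{and}\quad\langle x-y,y'-y\rangle\le0.$$
Indeed, if exactly one of the points lies in $Z$, we call it $y'$ and use $V(y')=\emptyset$. If neither lies in $Z$, we use quasimonotonicity. It follows that
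$$r^2+\|y-y'\|^2\le\|x-y'\|^2\le(s+\delta)^2.\qquad\square$$

**Lemma 3.3.** *Let $T$ be maximal. Then $Z=\{y:V(y)=\emptyset\}$, and this set is closed and convex. For $e\neq0$,*

$$e\in Ty\iff\langle e,z-y\rangle\le0,\quad\forall z\in V(y)\cup Z. \tag{3.1}$$

*Proof.* If $V(y)=\emptyset$, then $T\cup\{(y,0)\}$ is almost pseudomonotone, so $y\in Z$. The reverse inclusion holds by definition. Thus $Z$ is the intersection of the closed convex sets $\{y:\langle a,y-z\rangle\le0\}$ over all $(z,a)\in T$.

Let $e\in Ty$. The inequality in (3.1) holds for $z\in V(y)$ by quasimonotonicity. It holds for $z\in Z$ because $y\notin V(z)$.

Conversely, let $e\ne0$ satisfy the right side of (3.1). If $\langle e,z-y\rangle>0$, then $z\notin V(y)\cup Z$. This means that $0\notin Tz$ and that $\langle a,y-z\rangle\le0$ for all $a\in Tz$. Hence $T\cup\{(y,e)\}$ is almost pseudomonotone, and maximality gives $e\in Ty$. □

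**Lemma 3.4.** *Let $T$ be maximal and properly quasimonotone, and let $0<r<d(x,Z)$. Then there is a point $y$ with $\|y-x\|\le r$ such that*

$$\langle y-x,z-x\rangle\ge r^2,\quad\forall z\in V(y)\cup Z. \tag{3.2}$$

*Proof.* We first show that

$$y\notin\operatorname{co}(V(y)\cup Z),\quad\forall y\notin Z. \tag{3.3}$$

For $Z=\emptyset$ this is the hypothesis. Let $Z\neq\emptyset$ and suppose that (3.3) fails at $y$. Since $Z$ is convex, $y=(1-\theta)b+\theta p$, where $0\le\theta<1$, $p\in Z$ and $b$ is a convex combination of points $z_i\in V(y)$. Choose $a_i\in Tz_i$ with $\langle a_i,y-z_i\rangle>0$. The affine functions $\langle a_i,\cdot-z_i\rangle$ are positive at $y$ and nonpositive at $p$, so they are positive at $b$. Then $b\in\operatorname{co}V(b)$, a contradiction.

Let $D$ be the closed ball with center $x$ and radius $r$. It does not meet $Z$. If the lemma is false, then $D$ is covered by the sets
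$$O_z=\{y\in D:\ z\in V(y)\cup Z,\ \langle y-x,z-x\rangle<r^2\},\quad z\in H.$$
These sets are relatively weakly open, and $D$ is weakly compact. Choose a finite subcover $O_{z_1},\dots,O_{z_m}$ and a weakly continuous partition of unity $\beta_1,\dots,\beta_m$ subordinate to it. The mapping $h(y)=\sum_j\beta_j(y)z_j$ satisfies

$$h(y)\in\operatorname{co}(V(y)\cup Z),\qquad\langle y-x,h(y)-x\rangle<r^2,\quad\forall y\in D. \tag{3.4}$$

The mapping $P_D\circ h$ sends the finite-dimensional ball $D\cap(x+\operatorname{span}\{z_j-x\})$ continuously into itself. By Brouwer's theorem it has a fixed point $y$.

If $h(y)\in D$, then $y=h(y)$, contrary to (3.3). If $h(y)\notin D$, then $y-x=r(h(y)-x)/\|h(y)-x\|$. Hence
$$\langle y-x,h(y)-x\rangle=r\|h(y)-x\|>r^2,$$
contrary to (3.4). □

**Lemma 3.5.** *If $R(I+T_r)=H$, then $R(I+T_{\theta r})=H$ for every $\theta>0$.*

*Proof.* Put $\Phi=J_r+\theta(I-J_r)$. Since $T$ is conic, $\Phi x\in(I+T_{\theta r})(J_rx)$. It therefore suffices to prove that $\Phi$ is surjective.

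By Lemma 3.2, $\Phi$ is continuous. Also $\|\Phi x-x\|\le|\theta-1|r$, so $\Phi$ is bounded and coercive. In view of Lemma 2.1, with $C=H$ and $M=0$, we only have to verify the condition $(S)_+$.

Let $x_n\rightharpoonup x$ and $\limsup_n\langle\Phi x_n,x_n-x\rangle\le0$. Write $y_n=J_rx_n$ and $v_n=x_n-y_n$. Every subsequence has a further subsequence along which $v_n\rightharpoonup v$ and $y_n\rightharpoonup y=x-v$. Along it,
$$\langle\Phi x_n,x_n-x\rangle=\|y_n-y\|^2+\theta\|v_n-v\|^2+(1+\theta)\langle v_n,y_n-y\rangle+o(1).$$
Since $(y_n,v_n)\in T$, Lemma 2.3(b) shows that the third term has a nonnegative lower limit. Hence $y_n\to y$ and $v_n\to v$ along this subsequence. Consequently $x_n\to x$. □

We can now complete the proof of Theorem 3.1.

*Proof.* The equivalence of (b) and (c) follows from Lemma 3.5.

(a)⇒(b). Let $x\in H$ and $r>0$. If $d(x,Z)\le r$, then $y=P_Zx$ satisfies $x-y\in T_ry$ by Lemma 3.3.

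Let $r<d(x,Z)$, and take $y$ from Lemma 3.4. Since $y\notin Z$, the set $V(y)$ is nonempty, so (3.2) forces $y\neq x$. For $z\in V(y)\cup Z$, we have
$$\langle x-y,z-y\rangle=\|x-y\|^2-\langle y-x,z-x\rangle\le0.$$
Thus $x-y\in Ty$ by (3.1). It remains to show that $\|x-y\|=r$.

The inclusion just proved implies that $y\in V(x)$. The construction applies to every point outside $Z$ and to arbitrarily small radii. Hence every point $w\notin Z$ lies in the closure of $V(w)$. Applying this to $w=y$, we may let $z\to y$ in (3.2), and we obtain $\|y-x\|^2\ge r^2$. Therefore $x-y\in T_ry$.

(b)⇒(a). Suppose that $T\cup\{(z,a)\}$ is almost pseudomonotone. Since $T$ is conic, we may assume that $\|a\|\in\{0,1\}$. Choose $(y,v)\in T_1$ with $y+v=z+a$, and suppose that $v\ne a$. We have
$$\langle a,y-z\rangle=\|a\|^2-\langle a,v\rangle,\qquad\langle v,z-y\rangle=\|v\|^2-\langle a,v\rangle.$$
If $a=0$, the second number is positive. This is impossible, since $z$ is a zero of the extension. If $\|a\|=1$, the first number is positive, and so $0\notin Ty$. Then $\|v\|=1$ and the second number is positive too, contrary to quasimonotonicity. Thus $(z,a)=(y,v)\in T$, and $T$ is maximal.

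Next, suppose that $x$ is a convex combination of points $z_1,\dots,z_m\in V(x)$. For small $r>0$, these points also lie in $V(y)$, where $y=J_rx$. Hence $\|x-y\|=r$ and $\langle x-y,z_i-y\rangle\le0$ for all $i$. Taking the convex combination gives $r^2\le0$, a contradiction. So $T$ is properly quasimonotone.

Now assume (a)–(c). The set $Z$ is closed and convex by Lemma 3.3. Single-valuedness and (ii) follow from Lemma 3.2; when $rs=0$, (ii) follows from the triangle inequality. Property (i) follows from the proof of (a)⇒(b).

To prove (iii), put $y=J_rx$, $d'=d(x',Z)$ and $y_s=J_sx'$ for $0\le s\le d'$. By (ii), the functions
$$\alpha(s)=\langle x-y,y_s-y\rangle,\qquad\beta(s)=\langle x'-y_s,y-y_s\rangle$$
are continuous. By quasimonotonicity, they are never both positive. Moreover $\beta(0)=0$, and $\alpha(d')\le0$ because $y_{d'}\in Z$.

Suppose that $\alpha+\beta>0$ on $[0,d']$. Then the disjoint open sets $\{\alpha>0\}$ and $\{\beta>0\}$ cover this interval and contain $0$ and $d'$, respectively. This is impossible. Hence, for some $s$,
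$$0\ge\alpha(s)+\beta(s)=\|y-y_s\|^2-\langle x-x',y-y_s\rangle.\qquad\square$$

As in the monotone case, the resolvents can be recognized by a condition on pairs of points.

**Corollary 3.6.** *Let $r>0$. A mapping $J:H\to H$ is the resolvent $J_r$ of an operator satisfying the equivalent conditions of Theorem 3.1 if and only if, for all $x,x'\in H$:*

(a) *$\|x-Jx\|\le r$, with equality unless $Jx\in Fix(J)$;*

(b) *$\langle x-Jx,Jx'-Jx\rangle>0$ implies that $Jx'\notin Fix(J)$ and $\langle x'-Jx',Jx-Jx'\rangle\le0$.*

*Proof.* Necessity follows from the definitions, since $Fix(J_r)=Z$. Conversely, put
$$T=\{(Jx,t(x-Jx)):x\in H,\ t>0\}.$$
Then $T$ is conic and $T^{-1}0=Fix(J)$. By (b), $T$ is almost pseudomonotone. By (a), $x-Jx\in T_r(Jx)$ for all $x$. So Theorem 3.1(c) holds and $J=J_r$. □

The next theorem provides a large supply of such operators. It requires no continuity.

**Theorem 3.7.** *Let $A$ be a set-valued pseudomonotone operator with $D(A)=C$, and let $Z=\{y\in C:V_A(y)=\emptyset\}$. Then*
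$$A_0=A\cup\{(y,y-P_Cy):y\notin C\}\cup(Z\times\{0\})$$
*has exactly one maximal almost pseudomonotone extension $\widehat A$. This extension is conic, its zero set is $Z$, and $R(I+\widehat A_r)=H$ for all $r>0$.*

*Proof.* By (P), the operator $A_0$ is pseudomonotone, and $V_{A_0}(y)=V_A(y)$ for $y\in C$. If $y\notin C$, the midpoint of $y$ and $P_Cy$ belongs to $V_{A_0}(y)$. Thus $V_{A_0}(y)=\emptyset$ exactly when $y\in Z$. Note also that $D(A_0)=H$.

Let $\widehat A$ be the set of all pairs $(z,a)$ for which $A_0\cup\{(z,a)\}$ is almost pseudomonotone. It is conic and contains every almost pseudomonotone extension of $A_0$. Its zero set is $Z$, and $V_{\widehat A}(y)=\emptyset$ for $y\in Z$. We claim that it is properly quasimonotone.

Suppose that $x\in\operatorname{co}\{z_1,\dots,z_m\}$, where $(z_i,a_i)\in\widehat A$ and $\langle a_i,x-z_i\rangle>0$ for all $i$. Then $x\notin Z$, so there is some $b\in V_{A_0}(x)$. Put $w=x+t(b-x)$, with $t\in(0,1)$ so small that $\langle a_i,w-z_i\rangle>0$ for all $i$. Choose $e\in A_0w$.

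By the definition of $\widehat A$, we have $\langle e,z_i-w\rangle\le0$ for all $i$, and hence $\langle e,x-w\rangle\le0$. On the other hand, $b\in V_{A_0}(w)$, so $\langle e,b-w\rangle<0$. These two inequalities are incompatible, because $x-w$ is a negative multiple of $b-w$. This proves the claim.

It follows that $\widehat A$ is almost pseudomonotone. Hence it is the largest such extension of $A_0$, and Theorem 3.1 applies. □

We now return to (1.2) and (1.3). For a bifunction $F$ satisfying (H1)–(H4), put $Z=EP(F)$ and

$$Gy=\begin{cases}\{t(y-P_Cy):t>0\},&y\notin C,\\ \{e\ne0:\ \langle e,w-y\rangle\le0\text{ for all }w\in C\text{ with }F(y,w)<0\},&y\in C\setminus Z,\\ N_Zy,&y\in Z.\end{cases}$$

Let $R_\lambda x$ denote the solution set of (1.3).

**Theorem 3.8.** *Let $F$ satisfy* (H1)–(H4).

(a) *The operator $G$ is maximal almost pseudomonotone and properly quasimonotone.*

(b) *Suppose in addition that $Z\neq\emptyset$ and that $F(\cdot,w)$ is norm upper semicontinuous for each $w\in C$. Let $J_r$ be the resolvents of $G$. Then, for all $x\in H$ and $\lambda>0$, the set $R_\lambda x$ is a nonempty compact subset of the arc*
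$$\Gamma=\{J_rx:\ d(x,C)\le r\le d(x,Z)\}.$$
*Moreover, $\sup\{\|z-P_Zx\|:z\in R_\lambda x\}\to0$ as $\lambda\to\infty$.*

*Proof.* (a) Clearly $G$ is conic and $G^{-1}0=Z$. Let $y\in C\setminus Z$. By convexity, every $w\in C$ with $F(y,w)\le0$ is a limit of points at which $F(y,\cdot)<0$. Therefore

$$y\in C\setminus Z,\quad e\in Gy,\quad F(y,w)\le0\quad\Longrightarrow\quad\langle e,w-y\rangle\le0. \tag{3.5}$$

Let $(y,e),(z,a)\in G$ satisfy $\langle a,y-z\rangle>0$. We must show that $e\ne0$ and $\langle e,z-y\rangle\le0$. By (P), we may assume that $y,z\in C$.

If $z\in Z$, then $y\notin Z$ because $a\in N_Zz$, and $F(y,z)\le0$ by (H2). If $z\notin Z$, then (3.5) gives $F(z,y)>0$. Hence $F(y,z)<0$ by (H2), and again $y\notin Z$. In both cases $e\ne0$, and (3.5) gives $\langle e,z-y\rangle\le0$. So $G$ is almost pseudomonotone.

Given $x\in H$ and $r>0$, we now find $y$ with $x-y\in G_ry$. If $r<d(x,C)$, take the point of the segment $[x,P_Cx]$ at distance $r$ from $x$. If $r\ge d(x,Z)$, take $y=P_Zx$.

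In the remaining case, Lemma 2.2 provides $y\in C$ with $\|y-x\|\le r$ such that

$$F(y,w)\ge0\quad\text{for all }w\in C\text{ with }\|w-x\|\le r. \tag{3.6}$$

Since $y\notin Z$, there is $w\in C$ with $F(y,w)<0$. For every such $w$, convexity and (3.6) imply that $\|y+t(w-y)-x\|>r$ for $0<t\le1$. Letting $t\downarrow0$, we obtain $\|y-x\|=r$ and $\langle x-y,w-y\rangle\le0$. Thus $x-y\in G_ry$, and (a) follows from Theorem 3.1.

(b) Put $r_0=d(x,C)$, $r_1=d(x,Z)$ and $y_r=J_rx$ for $r_0\le r\le r_1$. By the preceding construction, $y_r\in C$, $\|y_r-x\|=r$, and $y_r$ satisfies (3.6). By Theorem 3.1(ii), the mapping $r\mapsto y_r$ is norm continuous. In particular, $\Gamma$ is compact.

Consider the convex sets
$$W_r=\{w\in C:\ 2\lambda F(y_r,w)+\|w-x\|^2<r^2\}.$$
Let $I_-$ be the set of $r\in[r_0,r_1]$ for which $W_r$ contains a point with $\|w-x\|<r$. Define $I_+$ in the same way, with $\|w-x\|>r$.

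By (3.6), $W_r$ does not meet the sphere $\|w-x\|=r$. Since $W_r$ is convex, $I_-$ and $I_+$ are disjoint. Both sets are relatively open, because $r\mapsto F(y_r,w)$ is upper semicontinuous. Finally, $r_0\notin I_-$ by the definition of $r_0$, and $r_1\notin I_+$ because $y_{r_1}\in Z$.

By connectedness, some $r\in[r_0,r_1]$ belongs to neither set. For this $r$ we have $W_r=\emptyset$. Let $w\in C$ and $0<t\le1$. Since $y_r+t(w-y_r)\notin W_r$, conditions (H1) and (H4) give
$$2\lambda tF(y_r,w)+2t\langle y_r-x,w-y_r\rangle+t^2\|w-y_r\|^2\ge0.$$
Dividing by $2t$ and letting $t\downarrow0$ shows that $y_r\in R_\lambda x$.

Conversely, let $z\in R_\lambda x$, so that $\langle x-z,w-z\rangle\le\lambda F(z,w)$ for all $w\in C$. If $z=x$, then $x\in Z$ and $z\in\Gamma$. Otherwise $x-z\in Gz$; in the case $z\in Z$ we use that $F(z,w)\le0$ for $w\in Z$. Hence $z=J_rx$ with $r=\|x-z\|$, and $z\in\Gamma$ by Theorem 3.1(i). Upper semicontinuity shows that $R_\lambda x$ is closed, so it is compact.

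Finally, let $\lambda_n\to\infty$ and $z_n\in R_{\lambda_n}x$. This sequence lies in the compact set $\Gamma$. Dividing (1.3) by $\lambda_n$ and using upper semicontinuity, we see that each of its strong cluster points lies in $Z$. Since $\Gamma\cap Z=\{P_Zx\}$, it follows that $z_n\to P_Zx$. □

Let $A:C\to H$ be pseudomonotone and hemicontinuous, and put $F(y,w)=\langle Ay,w-y\rangle$. For $y\in C\setminus VI(C,A)$, the constraint $\langle Ay,w-y\rangle\le0$ satisfies Slater's condition on $C$. The Lagrange multiplier rule therefore gives
$$Gy=\{tAy+n:\ t\ge0,\ n\in N_Cy\}\setminus\{0\}.$$
Thus Theorem 3.8(a) is a pseudomonotone form of Rockafellar's theorem on (1.2). For the original range condition we obtain the following criterion.

**Corollary 3.9.** *Let $A:C\to H$ be pseudomonotone and demicontinuous. Then $VI(C,A)\ne\emptyset$ if and only if*
$$R(I+gA+N_C)=H$$
*for every continuous function $g:C\to(0,\infty)$. In this case, for each $x\in H$, every selection $z_\lambda\in(I+\lambda(A+N_C))^{-1}x$ converges strongly to $P_{VI(C,A)}x$ as $\lambda\to\infty$.*

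*Proof.* Suppose that $VI(C,A)\neq\emptyset$. The bifunction $F(y,w)=g(y)\langle Ay,w-y\rangle$ satisfies (H1)–(H4), is continuous in $y$, and has $EP(F)=VI(C,A)$. Theorem 3.8(b) gives surjectivity and, for $g=1$, convergence.

Suppose that $VI(C,A)=\emptyset$. For each $z\in C$, choose $w_z\in C$ with $\langle Az,w_z-z\rangle<0$. There are a relatively open neighborhood $U_z$ of $z$ and a number $t_z>0$ such that
$$\langle y+tAy,w_z-y\rangle<0,\quad\forall y\in U_z,\ t\ge t_z.$$
Take a locally finite partition of unity $\{\beta_z\}$ subordinate to $\{U_z\}$, and put $g=\sum_z\beta_zt_z$. Each $y\in C$ lies in some $U_z$ with $g(y)\ge t_z$. Hence $0\notin R(I+gA+N_C)$. □

The normal cone can be replaced by more general maximal monotone operators.

**Theorem 3.10.** *Let $A:C\to H$ be quasimonotone and demicontinuous, and let $M$ be maximal monotone with $D(M)\subset C$. Suppose that there are $p\in D(M)$ and $c\ge0$ with*

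$$\langle Az,z-p\rangle\ge-c(1+\|z\|),\quad\forall z\in C. \tag{3.7}$$

*Then $R(I+A+M)=H$ in each of the following cases:*

(a) *$A$ is bounded;*

(b) *$M=\partial f+B$, where $f$ is proper, convex and lower semicontinuous, and $B:C\to H$ is monotone and bounded.*

Condition (3.7) holds with $c=0$ if $A$ is pseudomonotone and $p\in VI(C,A)$.

*Proof.* (a) If $z_n\rightharpoonup z$, then
$$\langle z_n+Az_n,z_n-z\rangle=\|z_n-z\|^2+\langle Az_n,z_n-z\rangle+o(1).$$
By Lemma 2.3(b), $I+A$ is of class $(S)_+$. It is coercive by (3.7), so Lemma 2.1 applies.

(b) Since $A$ is locally bounded, a partition of unity provides a continuous function $b:C\to[1,\infty)$ with $\|Az\|\le b(z)$. For $k\in\mathbb N$, the mappings $A_k=\min\{1,k/b\}A$ are bounded, demicontinuous and quasimonotone, and they satisfy (3.7). Fix $x\in H$. By (a), there are $z_k\in C$ and $w_k\in\partial f(z_k)$ with
$$x=z_k+A_kz_k+Bz_k+w_k.$$
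Taking the inner product with $z_k-p$, we get
$$\langle z_k-x,z_k-p\rangle+\langle Bz_k+w_k,z_k-p\rangle\le c(1+\|z_k\|).$$
The monotonicity of $M$ shows that $\{z_k\}$ is bounded. Then $\{Bz_k\}$ is bounded, so $\langle w_k,z_k-p\rangle$ is bounded above. We have $f(z_k)\le f(p)+\langle w_k,z_k-p\rangle$, and $f$ has a continuous affine minorant. Hence $\{f(z_k)\}$ is bounded.

Passing to a subsequence, we may assume that $z_k\rightharpoonup z\in C$, that $\{f(z_k)\}$ converges, and that $\|z_k-z\|^2\to\sigma$. The vectors $s_k=x-z_k-Bz_k$ are bounded. The monotonicity of $B$ gives $\liminf_k\langle s_k,z-z_k\rangle\ge\sigma$. Also,
$$\langle A_kz_k,z_j-z_k\rangle\ge\langle s_k,z_j-z_k\rangle+f(z_k)-f(z_j).$$
If $\sigma>0$, Lemma 2.3(a) therefore provides $j,k$ such that
$$\langle Az_k,z_j-z_k\rangle>0\quad\text{and}\quad\langle Az_j,z_k-z_j\rangle>0.$$
This contradicts quasimonotonicity.

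Hence $z_k\to z$, and $\{b(z_k)\}$ is bounded. For large $k$ we thus have $A_kz_k=Az_k$, and so $x\in(I+A+M)z_k$. □

We finish with four examples. The first shows that maximality alone does not imply the range condition.

**Example 3.11.** Identify $\mathbb R^2$ with $\mathbb C$. For $k$ modulo $3$, put $z_k=e^{2\pi ik/3}$ and $a_k=(i-\frac12)z_k$. Then
$$\langle a_k,z_{k+1}-z_k\rangle=\tfrac34+\tfrac{\sqrt3}2>0,\qquad\langle a_{k+1},z_k-z_{k+1}\rangle=\tfrac34-\tfrac{\sqrt3}2<0.$$
So the three pairs $(z_k,a_k)$ form a pseudomonotone operator. By Zorn's lemma, it has a maximal almost pseudomonotone extension $T$.

However, $\langle a_k,0-z_k\rangle=\frac12$ for all $k$, and so $0\in\operatorname{co}V_T(0)$. By Theorem 3.1, $I+T_r$ is not surjective for any $r>0$.

Every monotone operator extends to one satisfying (1.1). The analogous statement fails here even under proper quasimonotonicity.

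**Example 3.12.** Let $p_1,\dots,p_4$ be the standard basis of $\mathbb R^4$, and put
$$a_1=(0,1,0,-2),\quad a_2=(-1,0,4,0),\quad a_3=(0,-2,0,1),\quad a_4=(4,0,-1,0).$$
Since $\langle a_i,p_j-p_i\rangle$ is the $j$th coordinate of $a_i$, inspection of the signs shows that $A=\{(p_i,a_i)\}$ is pseudomonotone.

Suppose that $\xi\in\operatorname{co}V_A(\xi)$. Then $\xi$ is a probability vector, and $\langle a_i,\xi\rangle>0$ whenever $\xi_i>0$. Thus $\xi_i>0$ implies $\xi_{i+1}>0$, cyclically, so all coordinates are positive. But then $\xi_2>2\xi_4>4\xi_2$, which is absurd. Hence $A$ is properly quasimonotone.

Now suppose that an extension $T$ of $A$ satisfies the conditions of Theorem 3.1. Put $x=\frac18(3,3,1,1)$ and $x'=\frac18(1,1,3,3)$. Then
$$p_1,p_2\in V_T(x),\quad p_3,p_4\in V_T(x'),\quad 3x=p_1+p_2+x',\quad3x'=p_3+p_4+x.$$
Let $y=J_rx$ and $y'=J_rx'$, with $r>0$ small. We have $\|x-y\|=r$ and $\langle x-y,p_i-y\rangle\le0$ for $i=1,2$. Hence $\langle x-y,x'-y\rangle\ge3r^2$, and therefore $\langle x-y,y'-y\rangle\ge2r^2$. In the same way, $\langle x'-y',y-y'\rangle\ge2r^2$. This contradicts quasimonotonicity.

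In Corollary 3.9, demicontinuity cannot be replaced by continuity on finite-dimensional subspaces, although the latter suffices for monotone mappings.

**Example 3.13.** Let $H=L^2(1,2)$, $(Lz)(\sigma)=\sigma z(\sigma)$ and $x\equiv1$. For $t\ge0$, put $z_t(\sigma)=1/(1+t\sigma)$, and let $K=\{z_t:t\ge1\}$. Define $h(z_1)=0$ and
$$h(z)=\max\big\{0,\ 1-d(z,K)\,e^{1/\|z-z_1\|}\big\},\quad z\ne z_1.$$
Put $g=2-\frac32h$ and $A=gL$. As a positive multiple of a monotone mapping, $A$ is pseudomonotone. It is bounded, vanishes at $0$, and is continuous off $z_1$.

Let $E$ be a finite-dimensional subspace containing $z_1$. The functions $z_t$ are linearly independent. Hence $t\mapsto d(z_t,E)^2$ is real analytic near $1$ and not identically zero there. So there are $\kappa>0$ and $k\in\mathbb N$ with $d(z_t,E)\ge\kappa(t-1)^k$ for small $t-1>0$.

Suppose that $z\in E$ and $h(z)>0$, with $\rho=\|z-z_1\|$ small. Then $\|z-z_t\|<e^{-1/\rho}$ for some $t>1$ close to $1$. Moreover $t-1\ge\|z_t-z_1\|\ge\rho/2$. This gives $\kappa(\rho/2)^k<e^{-1/\rho}$, which is false for small $\rho$. Thus $h$ vanishes near $z_1$ in $E$, and $A$ is continuous on every finite-dimensional subspace.

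A solution of $z+Az=x$ must have the form $z_t$ with $g(z_t)=t$. For $t>1$ we have $g(z_t)=\frac12$. For $t\le1$ we have $d(z_t,K)=\|z_t-z_1\|$, so $h(z_t)=0$ and $g(z_t)=2$. Therefore $x\notin R(I+A)$.

Finally, Theorem 3.10 can fail when neither (a) nor (b) holds.

**Example 3.14.** Regard $H=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. Let $M=d/d\sigma$ on $H^1(\mathbb R;\mathbb C)$, let $Lz=i\chi_{[0,1]}z$, and let $x=\chi_{[-1,0]}$. Both operators are skew-adjoint.

The points $z_t=(I+M+tL)^{-1}x$, $t\ge0$, depend continuously on $t$, and
$$z_t(\sigma)=(1-e^{-1})e^{-(1+it)\sigma},\quad0\le\sigma\le1.$$
Thus $t\mapsto z_t$ is injective and has no strong cluster point as $t\to\infty$. It is therefore a homeomorphism of $[0,\infty)$ onto a closed set. By Tietze's theorem, there is a continuous $g:H\to[1,\infty)$ with $g(z_t)=t+1$.

The mapping $A=gL$ is continuous and pseudomonotone, and (3.7) holds with $p=0$ and $c=0$. A solution of $z+Az+Mz=x$ would be a point $z_t$ with $g(z_t)=t$. No such point exists.

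**Remark 3.15.** By Theorem 3.1(i), if $r>0$ and $\|x_n-J_rx_n\|\to0$, then $d(x_n,Z)\to0$. Hence every weak cluster point of $\{x_n\}$ lies in $Z$. This is the closedness property which hybrid methods such as those of [17, 20] require, and it holds for $J_r$ without weak continuity. The mapping $J_r$ is implicit, however. We make no claim here about the explicit extragradient step.
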